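# A short proof of the asymptotic normality of the $L^p$-quantile tail index estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail index of a heavy-tailed distribution can be estimated by counting the observations above a high empirical $L^p$-quantile. Girard, Stupfler and Usseglio-Carleve (2020) proved that this estimator is asymptotically Gaussian for independent observations from a continuous distribution. They assumed a second-order condition on the right tail, a light or regularly varying left tail, an upper bound on $p$ and three bias conditions. We give a short proof under the same assumptions. It evaluates the estimating equation at one order statistic and conditions on that statistic, after which a univariate central limit theorem suffices. No result on extreme $L^p$-quantiles is used. We recover the stated variance in all cases, and the stated bias whenever both tail indices are at most 1. Beyond that range two bias constants need correcting, and we give a counterexample to the formula as printed.

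**Keywords.** Asymptotic normality, heavy tails, $L^p$-quantiles, order statistics, tail index.

## 1 Introduction

Assessing the risk of a flood or of a large insurance loss often means extrapolating beyond the largest value on record. For a heavy-tailed variable, the extrapolation is governed by the tail index $\gamma>0$ (Weissman, 1978; de Haan and Ferreira, 2006). The classical estimator of $\gamma$, due to Hill (1975), is built from the top order statistics.

Another approach relies on $L^p$-quantiles, which minimize an asymmetric power loss and include quantiles ($p=1$) and the expectiles of Newey and Powell (1987) ($p=2$). Daouia et al. (2019) showed that the probability of exceeding the $L^p$-quantile of level $\alpha$ is equivalent to $g_p(\gamma)(1-\alpha)$ as $\alpha\to1$, for an explicit function $g_p$. Inverting the empirical version of this relation gives an estimator of $\gamma$. It was introduced for $p=2$ by Girard et al. (2019), and for general $p>1$ by Girard et al. (2020), whose Theorem 1 is the subject of this paper.

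Their proof has three main parts. They first control the local increments of the survival function associated with $L^p$-quantiles. They then prove the joint asymptotic normality of an empirical $L^p$-quantile and an empirical quantile. Finally, they obtain the bias from second-order expansions in Daouia et al. (2019, 2020). Related later work includes the bias-reduced estimators of Stupfler and Usseglio-Carleve (2023) and the expansions of Mao et al. (2023).

Our aim is to dispense with all three parts. At most $m$ observations exceed the empirical $L^p$-quantile exactly when its estimating function is nonnegative at the $(m+1)$th largest observation. Given that observation, the estimating function is a difference of two sums of independent variables. The first sum satisfies the Lyapunov theorem, and the second may be replaced by its mean. The order statistic only has to be located to first order, so no covariance, increment estimate or expansion of a quantile is needed.

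The ingredients are known. Passing from the count to an order statistic is also the first step of the proof of Theorem 1 in Girard et al. (2020). Locating the root of a monotone estimating equation through its sign goes back at least to Huber (1964). Conditioning on an intermediate order statistic is standard for Hill-type statistics, and our first sum is of the kind studied by Segers (2001). The simplification comes from combining these devices, so that the two random thresholds of the original proof become a single one, which is then held fixed.

The original statement cannot be proved exactly as printed, because its bias is incorrect in some infinite-mean cases. We keep all of its assumptions and its whole parameter range, and prove it with two constants corrected.

Section 2 fixes the framework. Section 3 states the results and compares the two bias formulas. The Appendix contains the proofs.

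## 2 Setting, notations and assumptions

Let $Y_1,\dots,Y_n$ be independent copies of a random variable $Y$ with **continuous** distribution function $F$. Write $\bar F=1-F$, let $Y_{1,n}\le\dots\le Y_{n,n}$ be the order statistics, and put $x_+=\max(x,0)$. Let $(\alpha_n)$ be an intermediate sequence, that is,
$$\tau=\tau_n:=1-\alpha_n\to0\quad\text{and}\quad k=k_n:=n\tau_n\to\infty .$$
Let $q_n$ be the quantile of $Y$ of level $\alpha_n$, so that $\bar F(q_n)=\tau$. Fix $p>1$ and set $r=p-1$. The empirical $L^p$-quantile and its number of exceedances are
$$\hat q_n=\inf\Big\{y\in\mathbb R:\ \sum_{i=1}^n(Y_i-y)_+^r\le\tau\sum_{i=1}^n|Y_i-y|^r\Big\},\qquad N_n=\sum_{i=1}^n\mathbb 1_{\{Y_i>\hat q_n\}} .$$

Denote by $B$, $\Gamma$ and $\Psi$ the Beta, Gamma and digamma functions. For $0<\gamma<1/r$, let
$$g_p(\gamma)=\frac{\gamma}{B(p,\gamma^{-1}-r)}=\frac{\Gamma(\gamma^{-1})}{\Gamma(p)\,\Gamma(\gamma^{-1}-r)} .$$
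Logarithmic differentiation and the identity $\Psi(x+1)=\Psi(x)+1/x$ give
$$\frac{g_p'(\gamma)}{g_p(\gamma)}=\frac D\gamma,\qquad D:=\frac{\Psi(\gamma^{-1}-r)-\Psi(\gamma^{-1})}{\gamma}=1+\frac{\Psi(\gamma^{-1}-p+1)-\Psi(\gamma^{-1}+1)}{\gamma}.\tag{2.1}$$
Since $\Psi$ is strictly increasing, $D<0$ and $g_p$ is strictly decreasing. The estimator of Girard et al. (2020) is
$$\hat\gamma^{(p)}_{\alpha_n}=\inf\{t\in(0,1/r):\ g_p(t)\le N_n/k\}.$$

We work under their three conditions, which concern the right tail, the left tail and the bias.

$\boldsymbol{\mathcal C_2(\gamma,\rho,A)}$ There are $\gamma>0$, $\rho\le0$ and a function $A$ of constant sign, tending to 0 at infinity, such that for all $x>0$,
$$\lim_{u\to\infty}\frac1{A(1/\bar F(u))}\left(\frac{\bar F(ux)}{\bar F(u)}-x^{-1/\gamma}\right)=x^{-1/\gamma}\,\frac{x^{\rho/\gamma}-1}{\gamma\rho}.$$
When $\rho=0$, the last fraction stands for $\gamma^{-2}\log x$.

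$\boldsymbol{\mathcal L(\gamma_\ell)}$ The function $y\mapsto F(-y)$ is either regularly varying with index $-1/\gamma_\ell<0$, or light-tailed, meaning that $y^aF(-y)\to0$ as $y\to\infty$ for every $a>0$. In the second case we set $\gamma_\ell=0$.

$\boldsymbol{\mathcal B(\lambda_1,\lambda_2,\lambda_3)}$ The following limits exist and are finite:
$$\lambda_1=\lim\sqrt k\,A(1/\tau),\qquad \lambda_2=\lim\sqrt k\left(\frac{\mathbb E[Y\mathbb 1_{\{0<Y<q_n\}}]}{q_n}\vee\tau\right),$$
$$\lambda_3=\lim\sqrt k\left(\frac{\mathbb E[-Y\mathbb 1_{\{0<-Y<q_n\}}]}{q_n}\vee F(-q_n)\right).$$

## 3 Main results

### 3.1 Asymptotic analysis

Write $g=g_p(\gamma)$ and $\kappa(\xi)=\min(1,\xi-1)$. Define
$$\sigma^2=\frac{B(2p-1,\gamma^{-1}-2p+2)}{\gamma}-\frac1{g^2}$$
and
$$K=\begin{cases}\dfrac{g^{-\rho}}{\gamma^2\rho}\Big[(1-\rho)B\big(p,(1-\rho)\gamma^{-1}-r\big)-B\big(p,\gamma^{-1}-r\big)\Big]&\text{if }\rho<0,\\[2mm] \dfrac r{\gamma^2}\displaystyle\int_1^\infty(x-1)^{r-1}x^{-1/\gamma}\log x\,dx&\text{if }\rho=0.\end{cases}$$
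The bias is expressed through $\beta=\lambda_1b^{(1)}+\lambda_2b^{(2)}+\lambda_3b^{(3)}$, where $b^{(1)}=gK$ and
$$b^{(2)}=\begin{cases}rg^\gamma&\text{if }\gamma\le1,\\ \kappa(\gamma)\big[rg\,B(r,1-\gamma^{-1})-1\big]&\text{if }\gamma>1,\end{cases}$$
$$b^{(3)}=\begin{cases}-rg^\gamma&\text{if }\gamma_\ell\le1,\\ -\kappa(\gamma_\ell)\,rg^{\gamma/\gamma_\ell}B(\gamma_\ell^{-1}-r,1-\gamma_\ell^{-1})&\text{if }\gamma_\ell>1.\end{cases}$$

We begin with the number of exceedances.

**Proposition 1.** *Assume that $F$ is continuous, that $(\alpha_n)$ is intermediate, and that $\mathcal C_2(\gamma,\rho,A)$, $\mathcal L(\gamma_\ell)$ and $\mathcal B(\lambda_1,\lambda_2,\lambda_3)$ hold. If $1<p<1+(\gamma\vee\gamma_\ell)^{-1}/2$, then*
$$\sqrt k\,(N_n/k-g)\xrightarrow{d}\mathcal N(-g\beta,\ g^3\sigma^2).$$

The delta method turns this into the main theorem.

**Theorem 1.** *Under the assumptions of Proposition 1,*
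$$\sqrt{n(1-\alpha_n)}\,\big(\hat\gamma^{(p)}_{\alpha_n}-\gamma\big)\xrightarrow{d}\mathcal N\Big(-\frac{\gamma}{D}\big[\lambda_1b^{(1)}+\lambda_2b^{(2)}+\lambda_3b^{(3)}\big],\ v_p(\gamma)\Big),$$
*where $D$ is given in (2.1) and*
$$v_p(\gamma)=\frac{\gamma B(p,\gamma^{-1}-p+1)}{D^2}\left[\gamma\,\frac{B(2p-1,\gamma^{-1}-2p+2)}{B(p,\gamma^{-1}-p+1)^2}-1\right].$$

When both tail indices are below 1, we recover Corollary 1 of Girard et al. (2020) unchanged.

**Corollary 1.** *Assume that $F$ is continuous, that $(\alpha_n)$ is intermediate, and that $\mathcal C_2(\gamma,\rho,A)$ and $\mathcal L(\gamma_\ell)$ hold with $\gamma\vee\gamma_\ell<1$. Suppose that $\sqrt kA(1/\tau)\to\lambda\in\mathbb R$ and $\sqrt k/q_n\to\mu\in\mathbb R$. If $1<p<1+(\gamma\vee\gamma_\ell)^{-1}/2$, then*
$$\sqrt k\,\big(\hat\gamma^{(p)}_{\alpha_n}-\gamma\big)\xrightarrow{d}\mathcal N\Big(-\frac\gamma D\big[gK\lambda+rg^\gamma\,\mathbb E(Y)\mu\big],\ v_p(\gamma)\Big).$$

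### 3.2 Comparison of the bias terms

Theorem 1 differs from Theorem 1 of Girard et al. (2020) in two constants only.

- For $\gamma>1$, they give $b^{(2)}=g+rg\,B(r,1-\gamma^{-1})$. The leading term $g$ should be $-1$, and the factor $\kappa(\gamma)$ is missing.
- For $\gamma_\ell>1$, their $b^{(3)}$ lacks the factor $\kappa(\gamma_\ell)$, which differs from 1 when $\gamma_\ell<2$.

The two statements therefore coincide unless $\gamma>1$ and $\lambda_2>0$, or $1<\gamma_\ell<2$ and $\lambda_3>0$. The factor $\kappa$ arises because, for a tail index in $(1,2)$, the maximum defining $\lambda_2$ or $\lambda_3$ is eventually attained by the truncated mean rather than the tail probability.

The following example shows that the correction is needed even when $\kappa=1$.

**Example.** Let $\bar F(y)=(1+y)^{-1/2}$ for $y\ge0$, and take $1<p<5/4$ and $\alpha_n=1-n^{-1/3}$. All the assumptions hold, with
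$$\gamma=2,\quad\rho=-2,\quad A(t)=2t^{-2},\quad\gamma_\ell=0,\quad(\lambda_1,\lambda_2,\lambda_3)=(0,1,0).$$
The reflection formula gives $rg\,B(r,1/2)=\cos(\pi r)$. Hence $b^{(2)}=\cos(\pi r)-1<0$, whereas the printed constant is $g+\cos(\pi r)>0$. The true asymptotic bias and the printed one have opposite signs.

The discrepancy is already visible at the population level. Direct integration gives, as $y\to\infty$,
$$\mathbb E(Y-y)_+^r=(1+y)^r\,\frac{\bar F(y)}g,\qquad\mathbb E(y-Y)_+^r=(1+y)^r\Big[1-\cos(\pi r)\frac{\bar F(y)}g+O(1/y)\Big].$$
The $L^p$-quantile $y$ of level $1-\tau$ solves $(1-\tau)\mathbb E(Y-y)_+^r=\tau\mathbb E(y-Y)_+^r$. It therefore satisfies
$$\bar F(y)/(g\tau)=1+(1-\cos(\pi r))\tau+O(\tau^2).$$
Expansion (6.14) of Girard et al. (2020) would make the coefficient of $\tau$ equal to $-(g+\cos(\pi r))$.

That expansion is drawn from Daouia et al. (2019). Mao et al. (2023, Section 6) report that a second-order expansion from the latter paper was corrected by Stupfler and Usseglio-Carleve (2023). We have not compared the formulas, and we claim no priority for the correction at the population level.

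## 4 Appendix

### 4.1 Preliminary results

We use three textbook facts on regular variation. In the first two, $G$ is a survival function that is regularly varying with index $-1/\xi<0$.

**(R1) Potter bounds** (Bingham et al., 1989, Theorem 1.5.6). For each $\varepsilon>0$ there are $C,u_0$ such that
$$G(ux)/G(u)\le Cx^{-1/\xi}\max(x^\varepsilon,x^{-\varepsilon})\quad\text{whenever }u,ux\ge u_0.$$
After enlarging $C$, this also holds when $ux<u_0\le u$: use $G(ux)\le1$ and the bound at $x=u_0/u$. By dominated convergence,
$$\int_0^\infty w(x)\frac{G(ux)}{G(u)}\,dx\to\int_0^\infty w(x)x^{-1/\xi}\,dx\qquad(u\to\infty)\tag{4.1}$$
whenever $|w(x)|x^{-1/\xi}\max(x^\varepsilon,x^{-\varepsilon})$ is integrable for some $\varepsilon>0$.

**(R2) Karamata's theorem** (Bingham et al., 1989, Theorem 1.5.11). If $\xi\ge1$, then $yG(y)/\int_0^yG(t)\,dt\to1-1/\xi$ as $y\to\infty$.

**(R3) Second-order bounds** (de Haan and Ferreira, 2006, Theorems 2.3.3 and 2.3.9). Under $\mathcal C_2(\gamma,\rho,A)$, the function $|A|$ is regularly varying with index $\rho$. Moreover, for each $\varepsilon>0$ there are $C,u_0$ such that
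$$\big|\bar F(ux)/\bar F(u)-x^{-1/\gamma}\big|\le C\,|A(1/\bar F(u))|\,x^{-1/\gamma+\varepsilon}\qquad(u\ge u_0,\ x\ge1).$$

The first lemma concerns the observations above a threshold $u$.

**Lemma 1.** *Assume $\mathcal C_2(\gamma,\rho,A)$ with $2r\gamma<1$. Let $W_u$ have the distribution of $(Y/u-1)^r$ given $Y>u$. Then, as $u\to\infty$,*
$$\mathbb EW_u=1/g+(g^\rho K+o(1))\,A(1/\bar F(u)),\qquad\operatorname{Var}W_u\to\sigma^2>0,$$
*and $\mathbb EW_u^s=O(1)$ for some $s>2$.*

*Proof.* For $0<t<c$, we have
$$\int_1^\infty t(x-1)^{t-1}x^{-c}\,dx=cB(t+1,c-t).\tag{4.2}$$
For $0<s<1/(r\gamma)$, Fubini's theorem and (4.1) give
$$\mathbb EW_u^s=\int_1^\infty sr(x-1)^{sr-1}\frac{\bar F(ux)}{\bar F(u)}\,dx\to\frac{B(sr+1,\gamma^{-1}-sr)}\gamma .$$
The limit is the moment of order $s$ of the nondegenerate variable $(P-1)^r$, where $\mathbb P(P>x)=x^{-1/\gamma}$ for $x\ge1$. It equals $1/g$ when $s=1$. This proves the last two claims.

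By (R3) and dominated convergence,
$$\frac{\mathbb EW_u-1/g}{A(1/\bar F(u))}\to\int_1^\infty r(x-1)^{r-1}x^{-1/\gamma}\,\frac{x^{\rho/\gamma}-1}{\gamma\rho}\,dx .$$
This integral equals $g^\rho K$, by (4.2) if $\rho<0$ and by definition if $\rho=0$. ∎

For the observations below $u$, introduce the weights $w_+(x)=r(1-x)^{r-1}\mathbb 1_{\{x<1\}}$ and $w_-(x)=r(1+x)^{r-1}$. For $u>0$, Fubini's theorem gives
$$\mathbb E(1-Y/u)_+^r=1-\Delta_+(u)+\Delta_-(u),\qquad\Delta_\pm(u)=\int_0^\infty w_\pm(x)\,\mathbb P(\pm Y>ux)\,dx.\tag{4.3}$$
The second lemma evaluates both integrals.

**Lemma 2.** *Let $X\ge0$ have a survival function $G$ that is continuous on $[0,\infty)$. Assume that $G$ is either light-tailed ($\xi=0$) or regularly varying with index $-1/\xi$, where $0<\xi<1/r$. Put*
$$M(q)=q^{-1}\mathbb E[X\mathbb 1_{\{X<q\}}]\vee G(q),\qquad\Delta(u)=\int_0^\infty w(x)G(ux)\,dx,$$
*with $w\in\{w_+,w_-\}$. Let $q,u\to\infty$ with $q/u\to c\in(0,\infty)$.*

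*i) If $\xi\le1$, then $G(q)=o(M(q))$ and $\Delta(u)=(rc+o(1))M(q)$.*

*ii) If $\xi>1$, then $G(q)\sim\kappa(\xi)M(q)$ and $\Delta(u)\sim c^{1/\xi}G(q)\int_0^\infty w(x)x^{-1/\xi}dx$.*

*Proof.* If $X=0$ almost surely, all terms vanish, so we exclude this case. Let
$$H(y)=\int_0^yG(t)\,dt=\mathbb E[X\mathbb 1_{\{X<y\}}]+yG(y).$$

i) We have $yG(y)=o(H(y))$. This follows from (R2) if $\xi=1$, and from $0<\mathbb EX<\infty$ if $\xi<1$. Thus $M(q)\sim H(q)/q$ and $G(q)=o(M(q))$.

Fix $\varepsilon\in(0,1)$. Since $0\le H(y)-H(\varepsilon y)\le yG(\varepsilon y)=o(H(y))$, the monotone function $H$ is slowly varying. Therefore
$$\int_0^\varepsilon G(ux)\,dx=H(\varepsilon u)/u\sim cM(q).$$
The integral $\int_\varepsilon^\infty w(x)G(ux)\,dx$ is $O(G(u))$ in the regularly varying case, by (4.1). In the light-tailed case it is $O(u^{-r-1})$, because $G(t)=O(t^{-r-1})$. In both cases it is $o(H(u)/u)=o(M(q))$.

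All limit points of $\Delta(u)/M(q)$ thus lie between $c\inf_{[0,\varepsilon]}w$ and $c\sup_{[0,\varepsilon]}w$. Both bounds tend to $rc$ as $\varepsilon\to0$.

ii) By (R2), $q^{-1}\mathbb E[X\mathbb 1_{\{X<q\}}]\sim G(q)/(\xi-1)$, which gives the first claim. The second follows from $G(u)\sim c^{1/\xi}G(q)$ and from (4.1), which applies because $r<1/\xi<1$. ∎

### 4.2 Proofs of main results

#### 4.2.1 Proof of Proposition 1

Fix $z\in\mathbb R$. Let $m=\lfloor kg+z\sqrt k\rfloor$ and $U_n=Y_{n-m,n}$, with $n$ large enough that $1\le m\le n-2$.

**Step 1: reduction to a sign.** The function
$$\phi_n(y)=(1-\tau)\sum_{i=1}^n(Y_i-y)_+^r-\tau\sum_{i=1}^n(y-Y_i)_+^r$$
is continuous and decreases strictly from $+\infty$ to $-\infty$. By definition, $\hat q_n$ is its zero. Hence
$$\sqrt k\,(N_n/k-g)\le z\iff N_n\le m\iff U_n\le\hat q_n\iff\phi_n(U_n)\ge0.\tag{4.4}$$

**Step 2: conditioning.** Since $F$ is continuous, there are almost surely no ties. Given $U_n=u$, the $m$ observations above $u$ and the $n-m-1$ observations below $u$ form, up to ordering, independent samples from the laws of $Y$ given $Y>u$ and given $Y<u$. (By exchangeability, one may fix the index attaining $U_n$ and the indices above it. Given the value $u$, the remaining constraint is a product event.)

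For large $u$, dividing $\phi_n(u)$ by $u^r$ shows that
$$\pi_n(u):=\mathbb P(\phi_n(U_n)\ge0\mid U_n=u)=\mathbb P\big((1-\tau)S-\tau T\ge0\big).$$
Here $S$ is a sum of $m$ independent copies of $W_u$, and $T$ is a sum of $n-m-1$ independent variables distributed as $(1-Y/u)^r$ given $Y<u$.

Let $\Phi$ be the standard Gaussian distribution function. We claim that, for every deterministic sequence $(u_n)$ with $\bar F(u_n)\sim g\tau$,
$$\pi_n(u_n)\to\Phi\Big(\frac{z+g\beta}{g^{3/2}\sigma}\Big).\tag{4.5}$$

This claim implies the proposition. Indeed, $\bar F(U_n)$ is the $(m+1)$th smallest of $n$ independent uniform variables. It has mean $(m+1)/(n+1)$ and variance at most $(m+1)/(n+1)^2$, so $\bar F(U_n)/(g\tau)\to1$ in probability. We can therefore choose $\eta_n\to0$ such that $U_n$ lies in
$$I_n=\{u:\ |\bar F(u)/(g\tau)-1|\le\eta_n\}$$
with probability tending to 1. Since (4.5) holds for every choice of $u_n\in I_n$, it holds uniformly on $I_n$. Integrating over $U_n$ and using (4.4) gives the result.

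It remains to prove (4.5), so from now on $u=u_n$ is deterministic. By regular variation, $q_n/u\to g^\gamma$ and $\sqrt kA(1/\bar F(u))\to g^{-\rho}\lambda_1$.

**Step 3: the upper sum.** Lemma 1 gives
$$\mathbb ES=m\Big(\frac1g+\frac{K\lambda_1+o(1)}{\sqrt k}\Big)=k+\sqrt k\Big(\frac zg+\lambda_1b^{(1)}+o(1)\Big)$$
and $\operatorname{Var}S\sim kg\sigma^2$. Its moment bound makes the Lyapunov ratio $O(m^{1-s/2})$, which tends to 0. Consequently,
$$\frac{S-k}{\sqrt k}\xrightarrow{d}\mathcal N\Big(\frac zg+\lambda_1b^{(1)},\ g\sigma^2\Big).\tag{4.6}$$

**Step 4: the lower sum.** Apply Lemma 2 with $q=q_n$ and $c=g^\gamma$, first to $(X,w)=(Y_+,w_+)$ and then to $(X,w)=((-Y)_+,w_-)$. The limits of $\sqrt kM(q_n)$ are $\lambda_2$ and $\lambda_3$ respectively. The integrals in part ii) are
$$\int_0^\infty w_+(x)x^{-1/\gamma}dx=rB(r,1-\gamma^{-1}),\qquad\int_0^\infty w_-(x)x^{-1/\gamma_\ell}dx=rB(\gamma_\ell^{-1}-r,1-\gamma_\ell^{-1}).$$
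It follows that $\sqrt k\,\tau$ converges to a finite limit $\omega$, equal to $0$ if $\gamma\le1$ and to $\kappa(\gamma)\lambda_2$ if $\gamma>1$, and that
$$\sqrt k\,\Delta_+(u)\to\omega+\lambda_2b^{(2)},\qquad\sqrt k\,\Delta_-(u)\to-\lambda_3b^{(3)}.$$

Both $\bar F(u)$ and $(m+1)/n$ are equivalent to $g\tau$, so
$$\frac{n-m-1}{nF(u)}=1+\frac{\bar F(u)-(m+1)/n}{F(u)}=1+o(\tau)=1+o(k^{-1/2}).$$
By (4.3),
$$\mathbb E(\tau T)=k\,\frac{n-m-1}{nF(u)}\big(1-\Delta_+(u)+\Delta_-(u)\big)=k-\sqrt k\,\big(\omega+\lambda_2b^{(2)}+\lambda_3b^{(3)}+o(1)\big).$$
The condition $2r(\gamma\vee\gamma_\ell)<1$ ensures that $\mathbb E|Y|^{2r}<\infty$. For $u\ge1$, we then have
$$\operatorname{Var}(\tau T)\le n\tau^2\,\mathbb E(1+|Y|)^{2r}/F(u)=O(k\tau)=o(k).$$
Chebyshev's inequality yields
$$\frac{k-\tau T}{\sqrt k}\xrightarrow{\mathbb P}\omega+\lambda_2b^{(2)}+\lambda_3b^{(3)}.\tag{4.7}$$

**Step 5: conclusion.** By (4.6), $S/k\to1$ in probability, and hence $\tau S/\sqrt k\to\omega$ in probability. Combining this with (4.6) and (4.7),
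$$\frac{(1-\tau)S-\tau T}{\sqrt k}=\frac{S-k}{\sqrt k}+\frac{k-\tau T}{\sqrt k}-\frac{\tau S}{\sqrt k}\xrightarrow{d}\mathcal N\Big(\frac zg+\beta,\ g\sigma^2\Big).$$
The limit is a continuous distribution, and the mass it gives to $[0,\infty)$ is the right-hand side of (4.5). ∎

#### 4.2.2 Proof of Theorem 1

By (2.1), $g_p$ has a differentiable inverse on its range, which is an open interval containing $g$. By Proposition 1, $N_n/k$ lies in this interval with probability tending to 1, and then $\hat\gamma^{(p)}_{\alpha_n}=g_p^{-1}(N_n/k)$.

Since $(g_p^{-1})'(g)=\gamma/(gD)$, the delta method gives a Gaussian limit with mean $-\gamma\beta/D$ and variance $\gamma^2g\sigma^2/D^2$. Substituting the expressions for $g$ and $\sigma^2$ shows that this variance is $v_p(\gamma)$. ∎

#### 4.2.3 Proof of Corollary 1

Here $\mathbb E|Y|<\infty$, so $q_n\bar F(q_n)\to0$ and $q_nF(-q_n)\to0$. Condition $\mathcal B$ therefore holds with $\lambda_1=\lambda$, $\lambda_2=\mu\,\mathbb E[Y_+]$ and $\lambda_3=\mu\,\mathbb E[(-Y)_+]$. Since $b^{(2)}=-b^{(3)}=rg^\gamma$, Theorem 1 gives the result. ∎
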